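\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\Xa}{X^{(1)}}
\newcommand{\Xb}{X^{(2)}}
\newcommand{\HY}{\widehat Q^{\,HY}}
\newcommand{\TR}{\widehat Q^{\,TR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tols}{~\stackrel{\mathcal L-(s)}{\longrightarrow}~}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{exa}[prop]{Example}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{Minimax rates for the quadratic covariation of a semimartingale with jumps observed at unequal frequencies}
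\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate, logarithmic factors included, for estimating the entire quadratic covariation of a bivariate It\^o semimartingale whose components are observed $m$ and $n\ge m$ times. The classes considered have bounded characteristics, bounded jumps and jump activities $r_1,r_2\in[1,2]$. The lower bounds hold for all deterministic schemes. They are attained when the squared interval lengths add up to $O(1/m)$ and $O(1/n)$. The Hayashi-Yoshida estimator is then rate-optimal, with one exception. If only the more frequently observed component may have a Brownian part, truncating that component alone gives a faster rate, provided that $1/r_1+1/r_2>3/2$ and $n$ is large enough. We also find the sharp bound for the asymptotic variance in the case of non-degenerate Brownian parts and nested equidistant grids with $n/m\to\infty$, under an independence condition which covers L\'evy processes. This bound does not involve the jumps of the less frequently observed component.\\[.2cm]
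{\it Keywords}: asynchronous observations, co-jumps, jump activity, minimax rates, quadratic covariation
\end{abstract}

\section{Introduction}\label{sec:1}

The joint risk of two assets over a trading day is commonly measured by the quadratic covariation
\begin{align}\label{qcv}
Q=Q(X)=[\Xa,\Xb]_1=\int_0^1\rho_s\sigma_s^{(1)}\sigma_s^{(2)}\,ds+\sum_{s\le1}\Delta \Xa_s\Delta \Xb_s .
\end{align}
For synchronous equidistant data, the limit theory of its natural estimator in the presence of jumps goes back to \citet{jacod2008}. For asynchronous data, \citet{hy2005} proposed to sum the products of all overlapping increments; see \citet{hy2011} for the theory in the continuous case. \citet{bv2015} proved that this HY-estimator satisfies a stable central limit theorem for $Q$ under jumps of arbitrary activity. In their limit, the jumps of each component are multiplied by Brownian increments of the other one. Tests for co-jumps in the same framework are due to \citet{mv2018}. For synchronously observed pure-jump processes of stable type, limit theorems with faster rates were found by \citet{djt2013} and \citet{hp2021}.

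Lower bounds have mostly been studied for the two summands in \eqref{qcv} separately. \citet{jr2014} and \citet{papa2019} give minimax rates for the continuous part from equidistant data with jumps. \citet{ogihara2015} treats efficiency for asynchronously observed parametric diffusions, and \citet{bhmr2014} do so for continuous martingales under noise. Bounds for the estimation of jump sizes and of jump betas from regular data are given by \citet{cdg2014} and \citet{ltt2017}. Recently, \citet{ou2026} have studied parametric estimation for asynchronously observed L\'evy processes over a growing horizon.

These results do not tell whether the error of the HY-estimator for $Q$ is unavoidable. The question matters most when the assets differ in liquidity. Suppose that $\Xa$ is observed $m$ times and $\Xb$ is observed $n\ge m$ times. The HY-estimator multiplies a jump of $\Xa$ by a Brownian increment of $\Xb$ over an interval of length about $1/m$. This causes an error of order $m^{-1/2}$, however large $n$ is, and even if the jump is idiosyncratic and does not contribute to $Q$.

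We answer the question for classes of the type used by \citet{jr2014}, with bounded characteristics, bounded jumps and jump activities $r_1,r_2\in[1,2]$. Set
\begin{align}\label{alphav}
\alpha=1-r_2+\frac{r_2}{r_1}\in[0,1],\qquad v_{m,n}=m^{-1/r_2}+\Big(\frac{\log(en/m)}{n}\Big)^{1/2}.
\end{align}
For deterministic schemes whose squared interval lengths add up to $O(1/m)$ and $O(1/n)$, the minimax risk has the exact order
\begin{align}\label{rate}
R_{m,n}=\begin{cases}
m^{-1/2},&\text{if $\Xa$ may have a Brownian part,}\\
m^{-1/(r_1\vee r_2)},&\text{if neither component has one,}\\
m^{-1/2}\wedge v_{m,n}^{\alpha},&\text{if only $\Xb$ may have one.}
\end{cases}
\end{align}
No other deterministic scheme with these sample sizes allows a smaller order. The first two lines follow from rather standard arguments, and the HY-estimator attains them. The third line is our main result. It concerns the case in which the limit of \citet{bv2015} consists only of the cross term just described. A natural example is the covariation between a liquid index and its volatility index, for which \citet{tt2011} found evidence of pure-jump dynamics. If $1/r_1+1/r_2>3/2$ and $n$ grows fast enough, a simple truncated estimator beats the HY-estimator by a power of $m$. If $1/r_1+1/r_2\le3/2$, no amount of data on $\Xb$ improves the rate.

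When both components have Brownian parts, only the constant can be improved. We determine by how much for nested equidistant grids with $n/m\to\infty$, assuming non-degenerate volatility and, for the lower bound, an independence condition. The sharp bound for the asymptotic variance is $\int_0^1(1-\rho_s^2)(\sigma^{(1)}_s)^2\,d[\Xb,\Xb]_s$.

Section \ref{sec:2} introduces the model and bounds the risk of the HY-estimator. Section \ref{sec:3} contains the truncated estimator and the minimax theorem, and Section \ref{sec:4} the result on the asymptotic variance. All proofs are in the Appendix.

\section{The baseline: uniform risk of the HY-estimator}\label{sec:2}

On a filtered space $(\Omega,\f,(\f_t),\PP)$ we consider a two-dimensional It\^o semimartingale with bounded jumps,
\begin{align}\label{model}
X_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta(s,z)\,(\mu-\nu)(ds,dz),\qquad t\in[0,1].
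\end{align}
Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(dz)$. We write $\sigma^{(1)},\sigma^{(2)}\ge0$ for the volatilities of the components and $\rho$ for their correlation. The spot L\'evy measure $F_s$ is the image of $\lambda$ under $\delta(s,\cdot)$, restricted to $\R^2\setminus\{0\}$. Let $a=(a_1,a_2)\in\{0,1\}^2$ and $r=(r_1,r_2)\in[1,2]^2$.

\begin{ass}\label{coeff}
\begin{itemize}
\item[(i)] For all $s$, the measure $F_s$ is concentrated on $[-1,1]^2$, and
\[
|b_s^{(l)}|\le1,\qquad\sigma_s^{(l)}\le a_l,\qquad\int|x_l|^{r_l}F_s(dx)\le1,\qquad l=1,2.
\]
\item[(ii)] The coefficients $b$, $\sigma^{(1)}$, $\sigma^{(2)}$, $\rho$ and $\delta(\cdot,z)$ have continuous paths. Moreover $\|\delta(s,z)\|\le\gamma(z)$, where $\gamma$ is deterministic, bounded and in $L^2(\lambda)$.
\end{itemize}
\end{ass}

We denote by $\cS(a,r)$ the class of all processes satisfying (i), and by $\cS^c(a,r)$ the subclass satisfying (ii) as well. Part (ii) is Assumption 4.1 of \citet{bv2015}. Our risk bounds from above hold on $\cS(a,r)$, and those from below on $\cS^c(a,r)$. Other constants than $1$ in (i) are covered by rescaling $X$.

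The observation times of $\Xa$ and $\Xb$ include $0$ and $1$. They split $(0,1]$ into families $\cI$ and $\cJ$ of left-open intervals. We write $\Delta_IU$ for the increment of a process $U$ over an interval $I$. An estimator is a measurable function of the times and of the increments $\Delta_I\Xa$, $I\in\cI$, and $\Delta_J\Xb$, $J\in\cJ$. The next condition is needed for upper bounds only.

\begin{ass}\label{scheme}
The pair $(\cI,\cJ)$ is deterministic or independent of $X$. For integers $m\le n$ and a constant $G$,
\[
\E\sum_{I\in\cI}|I|^2\le\frac Gm,\qquad \E\sum_{J\in\cJ}|J|^2\le\frac Gn.
\]
\end{ass}

Equidistant grids satisfy this with $G=1$, and Poisson sampling with intensities $m$ and $n$ satisfies it with $G=2$.

For $J\in\cJ$ let $J^*$ be the union of all $I\in\cI$ which meet $J$. The HY-estimator is
\[
\HY=\sum_{I\cap J\neq\emptyset}\Delta_I\Xa\,\Delta_J\Xb=\sum_{J\in\cJ}\Delta_{J^*}\Xa\,\Delta_J\Xb .
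\]

\begin{prop}\label{propHY}
Let $p=r_1\vee r_2$ if $a=(0,0)$, and $p=2$ otherwise. Under Assumption \ref{scheme},
\[
\sup_{X\in\cS(a,r)}\E|\HY-Q|\le Km^{-1/p},
\]
where $K$ depends only on $r$ and $G$.
\end{prop}

\begin{exa}\label{exHY}\rm
For $a=(0,1)$ the order $m^{-1/2}$ is exact for this estimator. Let $S=\infty$ with probability $1/2$, and let $S$ be uniform on $[0,1]$ otherwise. Take $\Xa_t=1_{\{S\le t\}}$ and an independent Brownian motion $\Xb$, so that $Q=0$. If $S\in I$, then $\HY$ is a Brownian increment over an interval containing $I$. Hence
\[
\E|\HY-Q|\ge(2\pi)^{-1/2}\sum_{I}|I|^{3/2}\ge(2\pi m)^{-1/2}
\]
for every deterministic scheme in which $\cI$ has $m$ intervals.\qed
\end{exa}

\section{Minimax rates for general sampling schemes}\label{sec:3}

\subsection{A one-sided truncation}

Let $a=(0,1)$. Then $Q$ is a sum of co-jumps, and the Brownian part of $\Xb$ acts as noise. We therefore discard the small increments of $\Xb$ and leave those of $\Xa$ unchanged:
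\begin{align}\label{TR}
\TR=\sum_{J\in\cJ}\Delta_{J^*}\Xa\,\Delta_J\Xb\,1_{\{|\Delta_J\Xb|>v_J\}},\qquad v_J=|J^*|^{1/r_2}+5\sqrt{|J|\,\ell_J}.
\end{align}
Here $\ell_J=\log(e|J^*|/|J|)$ if $r_1=1$, and $\ell_J=\log(e/|J|)$ if $r_1>1$.

Truncation goes back to Mancini; see \citet{mancini2009}. \citet{mg2012} truncate both components in order to separate the two summands in \eqref{qcv}. The idea of locating the jumps of a liquid asset on a fine grid, and reading those of an illiquid asset on a coarse one, appears in the jump regressions of \citet{lttc2017}.

The second summand of $v_J$ is a threshold of the usual kind and removes the Brownian part. The first one is dictated by the \emph{other} component's grid. Jumps of $\Xb$ below this level may occur many times within $J^*$, so they cannot be matched with a jump of $\Xa$.

\subsection{The minimax theorem}

Recall $R_{m,n}$ from \eqref{rate}. Its three lines refer to $a_1=1$, $a=(0,0)$ and $a=(0,1)$, respectively.

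\begin{theo}\label{theo1}
Let $a\in\{0,1\}^2$, $r\in[1,2]^2$ and $1\le m\le n$.
\begin{itemize}
\item[(i)] There is $c>0$, depending only on $r$, such that for all deterministic partitions $\cI$ and $\cJ$ into $m$ and $n$ intervals and every estimator $\widehat Q$,
\[
\sup_{X\in\cS^c(a,r)}\PP\big(|\widehat Q-Q|\ge cR_{m,n}\big)\ge\frac18 .
\]
\item[(ii)] Let $\widehat Q=\TR$ if $a=(0,1)$ and $v_{m,n}^\alpha<m^{-1/2}$, and $\widehat Q=\HY$ in all other cases. Under Assumption \ref{scheme},
\[
\sup_{X\in\cS(a,r)}\E|\widehat Q-Q|\le KR_{m,n},
\]
where $K$ depends only on $r$ and $G$.
\end{itemize}
\end{theo}

Consider deterministic schemes with $m$ and $n$ intervals which satisfy Assumption \ref{scheme} with a fixed $G$, and let $m\to\infty$. By Theorem \ref{theo1} and Example \ref{exHY}, the minimax risk is of smaller order than the maximal risk of the HY-estimator if and only if
\[
a=(0,1),\qquad\frac1{r_1}+\frac1{r_2}>\frac32\qquad\text{and}\qquad\frac{m^{1/\alpha}\log(en/m)}{n}\to0 .
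\]

\begin{exa}\rm
Let $a=(0,1)$ and suppose that all jumps are summable, $r_1=r_2=1$. Then $R_{m,n}$ is of order
\[
\frac1m+\Big(\frac{\log(en/m)}{n}\Big)^{1/2}.
\]
Until $n$ reaches the order $m^2\log m$, the rate is set by the liquid asset. The low frequency of $\Xa$ costs only the factor $\sqrt{\log(en/m)}$.\qed
\end{exa}

\begin{exa}\rm
Let $a=(0,1)$ and $r_1=r_2$. Then $R_{m,n}$ is of order
\[
m^{-1/2}\wedge\Big(m^{1-2/r_1}+\big(\log(en/m)/n\big)^{1-r_1/2}\Big),
\]
and the critical activity is $4/3$. Without the Brownian part of $\Xb$ the rate would be $m^{-1/r_1}$. For $1<r_1<2$ this Brownian part therefore costs a power of $m$, no matter how often $\Xb$ is observed.\qed
\end{exa}

The lower bound behind the last example rests on the following effect. A co-jump looks like a jump of $\Xa$ to which $\Xb$ reacts before $\Xa$ is observed again. In the second scenario there is no contribution to $Q$. However, the sign of the reaction is known in advance, so $\Xb$ must carry a compensator while it waits. For reactions of size $v\le m^{-1/2}$ this compensator is largely hidden by the Brownian motion: it shifts the conditional mean of the sign only by an amount of order $v\sqrt m$.

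Now postpone the jumps of $\Xa$ until the reactions take place. The data do not change, but $Q$ grows from $0$ to some value $\eta$, and $\Xa$ acquires a drift of order $\eta\sqrt m$. The bound on the drift allows $\eta\asymp m^{-1/2}$, and the bounds on the activities allow $\eta\asymp v^\alpha$. The reactions are themselves admissible in two cases. For $v\asymp m^{-1/r_2}$ they can be jumps. For $v\asymp(\log(en/m)/n)^{1/2}$ they can be imitated between two observations by a continuous martingale with bounded volatility. These are the two summands of $v_{m,n}$.

\begin{rem}\rm
For $a=(0,1)$ the least favourable processes depend on the scheme, and their coefficients vary on the time scale of the observations. Assumption \ref{coeff} (ii) allows this, as it prescribes no modulus of continuity. We do not claim that the third line of \eqref{rate} is a lower bound for L\'evy processes, under a fixed H\"older condition, or for the risk averaged over a random scheme. For Poisson sampling, part (ii) applies as stated and part (i) applies to each realization of the times.\qed
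\end{rem}

\section{Asymptotics in the case of two Brownian components}\label{sec:4}

If $\Xa$ has a Brownian part, the rate $\sqrt m$ is optimal. We now show which parts of the limit law can still be removed.

\begin{ass}\label{nested}
The partitions $\cI$ and $\cJ$ are equidistant with $m$ and $n$ intervals, where $n/m$ is an integer and $n/m\to\infty$ as $m\to\infty$. The process $X$ belongs to $\cS^c((1,1),(2,2))$. Furthermore, $\sigma^{(2)}\ge\sigma_*$ for a known constant $\sigma_*>0$, and $\varsigma=\sigma^{(1)}\sqrt{1-\rho^2}$ is strictly positive.
\end{ass}

On nested grids $\HY$ is the realized covariance on $\cI$. We recall its limit theorem; see Theorem 5.4.2 in \citet{jp2012} or Theorem 4.4 in \citet{bv2015}. For every process \eqref{model} satisfying Assumption \ref{coeff} (ii), $\sqrt m(\HY-Q)$ converges stably in law to a centred mixed normal variable with conditional variance
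\begin{align}\label{varHY}
\int_0^1(1+\rho_s^2)\big(\sigma_s^{(1)}\sigma_s^{(2)}\big)^2ds+\sum_{s\le1}\Big(\big(\sigma_s^{(2)}\Delta\Xa_s\big)^2+\big(\sigma_s^{(1)}\Delta\Xb_s\big)^2+2\rho_s\sigma_s^{(1)}\sigma_s^{(2)}\Delta\Xa_s\Delta\Xb_s\Big).
\end{align}
Let $\beta=\rho\sigma^{(1)}/\sigma^{(2)}$, $Y=\Xa-\int\beta\,d\Xb$ and $\chi_u(x)=(-u)\vee(x\wedge u)$ for $u>0$. Define
\[
\Gamma=\int_0^1\varsigma_s^2\,d[\Xb,\Xb]_s,\qquad\Gamma_u=\sum_{s\le1}\big(\sigma_s^{(2)}\chi_u(\Delta Y_s)\big)^2 .
\]
By dominated convergence, $\Gamma_u\to0$ as $u\to0$.

As in the treatment of incomplete normal samples by \citet{anderson1957}, we first regress on the component which is observed more often. For $I\in\cI$ let $\widehat\beta_I$ be the ratio of the realized covariance to the realized variance of $\Xb$, both taken over the preceding $\lfloor\sqrt m\rfloor$ intervals of $\cI$. We cut it off at $\pm1/\sigma_*$ and set it to zero where it is undefined. Let $e_I=\Delta_I\Xa-\widehat\beta_I\Delta_I\Xb$, and let $J(I)$ be an interval $J\subset I$ of $\cJ$ which maximizes $|\Delta_J\Xb|$. The estimator is
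\[
\widehat Q_u=\sum_{I\in\cI}\Big(\widehat\beta_I\sum_{J\subset I}(\Delta_J\Xb)^2+\chi_u(e_I)\,\Delta_I\Xb+\big(e_I-\chi_u(e_I)\big)\Delta_{J(I)}\Xb\Big).
\]
We study it along the local alternatives
\[
X^h=\Big(\Xa+\frac h{\sqrt m}\int_0^\cdot\varsigma_s^2\,d\Xb_s,\ \Xb\Big),\qquad h\in\R .
\]
Below, $Y^c$ is the continuous martingale part of $Y$, and $\xi$ is standard normal and independent of $\f$.

\begin{theo}\label{theo2}
Suppose that Assumption \ref{nested} holds.
\begin{itemize}
\item[(i)] For every $u>0$ and every bounded sequence $(h_m)$ we have the stable convergence
\[
\sqrt m\big(\widehat Q_u(X^{h_m})-Q(X^{h_m})\big)\tols(\Gamma+\Gamma_u)^{1/2}\xi .
\]
\item[(ii)] Assume in addition that the Brownian motion $\int\varsigma^{-1}dY^c$ is independent of $(\Xa-Y^c,\Xb,\varsigma)$, as it is for L\'evy processes. Then for all estimators $\widehat Q_m$ and all $z>0$,
\[
\lim_{H\to\infty}\liminf_{m\to\infty}\sup_{|h|\le H}\PP\big(\sqrt m\,|\widehat Q_m(X^h)-Q(X^h)|>z\big)\ge\PP\big(\Gamma^{1/2}|\xi|>z\big).
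\]
\end{itemize}
\end{theo}

By (i), $\widehat Q_u$ comes arbitrarily close to the bound in (ii) when $u$ is small. Thus both terms in \eqref{varHY} which contain $\Delta\Xa$ can be made arbitrarily small. The term with $(\Delta\Xb)^2$ can be reduced by the factor $1-\rho^2$, and no further.

\begin{exa}\rm
Take unit volatilities, constant $|\rho|<1$, and a path with one co-jump and one idiosyncratic jump in each component, all of size one. This is the second scenario simulated by \citet{bv2015}, here on nested grids. Then \eqref{varHY} equals $5+2\rho+\rho^2$, whereas $\Gamma=3(1-\rho^2)$. For $\rho=1/2$ the values are $6.25$ and $2.25$.\qed
\end{exa}

\section*{Appendix}
\appendix

\section{Preliminaries}\label{appA}

The letter $K$ stands for positive constants which may change from line to line. In Appendices \ref{appA}--\ref{appC} they depend at most on $r$ and, in upper bounds, on $G$. Let $X\in\cS(a,r)$, and let $p\in[r_l,2]$ if $a_l=0$ and $p=2$ otherwise. For predictable $H$ and $0\le t\le t'\le1$,
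\begin{align}\label{bdg}
\E\Big[\Big|\int_t^{t'}H_s\,dX^{(l)}_s\Big|^p\,\Big|\,\f_t\Big]\le K\,\E\Big[\int_t^{t'}|H_s|^p\,ds\,\Big|\,\f_t\Big].
\end{align}
For the drift this is Jensen's inequality. For the martingale part it follows from the Burkholder-Davis-Gundy inequality and the subadditivity of $x\mapsto x^{p/2}$.

\begin{lem}\label{lemprod}
Let $M$ be a martingale and $V$ an adapted increasing c\`adl\`ag process on $[t,t']$, both starting at zero. Suppose that $|\Delta M|\le z$, that $\langle M\rangle_{t'}\le z^2$, and that the compensator of $V$ has a density bounded by $c$, for constants $z,c$. Then $\E[|M_{t'}|V_{t'}]\le3zc\,(t'-t)$.
\end{lem}

\begin{proof}
We have $\E[|M_{t'}|\,|\,\f_s]\le|M_s|+z\le|M_{s-}|+2z$. Optional projection and compensation give
\[
\E[|M_{t'}|V_{t'}]\le\E\int_t^{t'}(|M_{s-}|+2z)\,dV_s\le c\int_t^{t'}(\E|M_{s-}|+2z)\,ds\le3zc\,(t'-t).\qedhere
\]
\end{proof}

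The next lemma is the usual two-point argument, combined with a smoothing step which provides continuous coefficients. Call an It\^o semimartingale \emph{elementary} if its jumps take finitely many values, $F_s(\R^2)$ has a non-random bound, and at most one component has a continuous martingale part.

\begin{lem}\label{lemtwo}
Fix a deterministic scheme and $\eta>0$. Let $X$ and $X'$ be elementary, and let the characteristics of $X/K_0$ and $X'/K_0$ satisfy Assumption \ref{coeff} (i). Suppose that $Q(X)=0$, that $\PP(Q(X')\ge\eta)\ge1/2$, and that the laws of the observations have total variation distance at most $1/8$. Then every estimator satisfies
\[
\sup_{\cS^c(a,r)}\PP\Big(|\widehat Q-Q|\ge\frac{\eta}{4(K_0+1)^2}\Big)\ge\frac18 .
\]
\end{lem}

\begin{proof}
On an extension of the probability space, $X$ has a representation \eqref{model} in which $\lambda$ is Lebesgue measure on a bounded interval, $\sigma$ is diagonal and $\rho=0$; see Theorems II.7.1$'$ and II.7.4 in \citet{iw1989}. Replace $b$, $\sigma$ and $\delta(\cdot,z)$ by their averages over $[s-1/q,s]$, setting them to zero at negative times. Call the resulting process $X^q$. Its coefficients satisfy Assumption \ref{coeff} (ii), and by Jensen's inequality they obey the same bounds as those of $X$. They converge to the original coefficients in $L^2$ as $q\to\infty$. Hence $Q(X^q)\to Q(X)$ and $X^q_t\to X_t$ in probability.

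Let $L$ be independent of everything else and consist of two independent centred pure-jump L\'evy processes with L\'evy density $x^{-1}1_{(0,1]}(x)$. Then $Q(X^q+L)=Q(X^q)$ and $(X^q+L)/(K_0+1)\in\cS^c(a,r)$. An infinitely divisible law with infinite, absolutely continuous L\'evy measure has a density \citep[Theorem 27.7]{sato1999}. So the vector of observed increments of $L$ has a density. Since translation is continuous in $L^1$, the law of the observations of $X^q+L$ converges in total variation to that for $X+L$. We treat $X'$ in the same way.

Adding $L$ does not increase total variation distances. The observations of $X^q+L$ and $X'^q+L$ are therefore at distance at most $1/8+o(1)$. Write $\PP$ and $\PP'$ for probabilities under these two processes. For any estimator,
\begin{align*}
\PP(|\widehat Q-Q|\ge\eta/4)+\PP'(|\widehat Q-Q|\ge\eta/4)&\ge\PP(\widehat Q\ge\eta/2)+\PP'(\widehat Q<\eta/2)-\tfrac12-o(1)\ge\tfrac38-o(1).
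\end{align*}
Choose $q$ large and divide both processes by $K_0+1$.
\end{proof}

\begin{lem}\label{lemlip}
Let $\xi$ be standard normal and let $U$ be independent of $\xi$, with $0\le U\le\vartheta$ and $\PP(U\ne0)\le\frac14e^{-3\vartheta^2/2}$. Then $\xi+U$ has the same law as $f(\xi)$ for a differentiable function $f$ with $0<f'\le2$.
\end{lem}

\begin{proof}
Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and let $H=\varphi/\bar\Phi$ be the hazard rate. Recall that $0<H'\le1$ and $H(z)\ge z$. In particular $H(2z)\le H(z)+z\le2H(z)$ for $z\ge0$. The hazard rate of $\xi+U$ is $\widetilde H(z)=\E\varphi(z-U)/\E\bar\Phi(z-U)$. We claim that $\widetilde H\ge H/2$.

For $z\ge2\vartheta$, $\widetilde H(z)$ is a weighted mean of values $H(z-U)\ge H(z/2)\ge H(z)/2$. For $z\le2\vartheta$, the log-concavity of $\bar\Phi$ gives
\[
\frac{\bar\Phi(z-\vartheta)}{\bar\Phi(z)}\le\frac{\bar\Phi(\vartheta)}{\bar\Phi(2\vartheta)}=\frac{\varphi(\vartheta)H(2\vartheta)}{\varphi(2\vartheta)H(\vartheta)}\le2e^{3\vartheta^2/2}.
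\]
Hence $\E\bar\Phi(z-U)\le\frac32\bar\Phi(z)$, while $\E\varphi(z-U)\ge\frac34\varphi(z)$. This proves the claim.

Define $f$ by $\PP(\xi+U>f(z))=\bar\Phi(z)$. Then $f(z)\ge z$, and $f'(z)=H(z)/\widetilde H(f(z))\le2$.
\end{proof}

\section{Proof of Proposition \ref{propHY} and Theorem \ref{theo1} (ii)}\label{appB}

We argue conditionally on the scheme and integrate at the end. If two intervals meet, the shorter one lies in the interval with the same centre as the longer one and three times its length. Therefore
\begin{align}\label{area}
\E\sum_J|J||J^*|=\E\sum_{I\cap J\ne\emptyset}|I||J|\le3\,\E\sum_I|I|^2+3\,\E\sum_J|J|^2\le\frac{6G}m .
\end{align}

\begin{proof}[Proof of Proposition \ref{propHY}]
Define $I^*$ like $J^*$, with the roles of the components exchanged. Integration by parts in each product $\Delta_I\Xa\Delta_J\Xb$ yields
\[
\HY-Q=\sum_J\int_J\big(\Xa_{s-}-\Xa_{\inf J^*}\big)\,d\Xb_s+\sum_I\int_I\big(\Xb_{s-}-\Xb_{\inf I^*}\big)\,d\Xa_s .
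\]
Each of the two sums is a single stochastic integral over $(0,1]$. Applying \eqref{bdg} first to the integral and then to the integrand bounds its $p$-th absolute moment by $K\sum_{I\cap J\ne\emptyset}|I||J|$. The claim follows from \eqref{area}.
\end{proof}

For the truncated estimator we bound each summand separately. Set $\psi_v(x)=x1_{\{|x|>v\}}$.

\begin{prop}\label{propcell}
For $X\in\cS((0,1),r)$, a deterministic scheme and every $J\in\cJ$,
\[
\E\big|\Delta_{J^*}\Xa\,\psi_{v_J}(\Delta_J\Xb)-\Delta_J[\Xa,\Xb]\big|\le K|J|\,v_J^\alpha .
\]
\end{prop}

\begin{proof}
Write $J=(t,t']$, $v=v_J$, $\Psi=\psi_v(\Delta_J\Xb)$ and
\[
\Lambda=v^{-r_2},\qquad u_1=v^{r_2/r_1},\qquad u_2=v .
\]
Then $\Lambda u_l^{r_l}=1$ and $\Lambda u_1u_2=v^\alpha$. From $|J^*|^{1/r_2}\le v\le6$ we obtain
\begin{align}\label{scales}
\Lambda|J|\le1,\qquad|J^*|^{1/r_1}\le u_1,\qquad\Lambda\ge1/36,\qquad\Lambda u_l\ge1/36 .
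\end{align}
On $J$ we decompose
\[
\Xa-\Xa_t=M^{(1)}+N^{(1)},\qquad\Xb-\Xb_t=C+M^{(2)}+N^{(2)} .
\]
Here $C$ is the continuous martingale part, $M^{(l)}$ is the compensated sum of the jumps of $X^{(l)}$ of absolute size at most $u_l$, and $N^{(l)}$ is the remainder. If $r_1=1$ we take $M^{(1)}=0$ instead; in this case $\Lambda u_1=1$. Let $V^{(l)}$ be the variation process of $N^{(l)}$. By Assumption \ref{coeff} (i) and \eqref{scales}:
\begin{itemize}
\item $|\Delta M^{(l)}|\le u_l$ and $\langle M^{(l)}\rangle_{t'}\le|J|u_l^{2-r_l}=|J|\Lambda u_l^2\le u_l^2$, while $\langle C\rangle_{t'}\le|J|\le v^2$;
\item the compensator of $V^{(l)}$ has a density bounded by $1+2u_l^{1-r_l}\le K\Lambda u_l$.
\end{itemize}
From now on all these processes are evaluated at $t'$. The exponential inequality for continuous martingales gives $\PP(|C|>z\,|\,\f_t)\le2\exp(-z^2/(2|J|))$. Since $v^2\ge25|J|\ell_J$, the variable $\bar C=|C|1_{\{|C|>v/3\}}$ satisfies
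\begin{align}\label{tail}
\E[\bar C^{\,j}\,|\,\f_t]\le Kv^je^{-\ell_J},\qquad j=1,2 .
\end{align}
We also use the elementary bounds
\begin{align}\label{psi}
|\Psi|\le3\big(\bar C+|M^{(2)}|1_{\{|M^{(2)}|>v/3\}}+V^{(2)}\big),\qquad|\Psi-N^{(2)}|\le v+|C|+|M^{(2)}| .
\end{align}
The expression in the proposition is the sum of the five terms treated below. We show that each has expected absolute value at most $K|J|\Lambda u_1u_2$.

\medskip\noindent
$\bullet$ \emph{The term $(\Delta_{J^*}\Xa-\Delta_J\Xa)\Psi$.} By \eqref{tail} and \eqref{psi},
\[
\E[|\Psi|\,|\,\f_t]\le K\big(ve^{-\ell_J}+|J|\Lambda v\big).
\]
The first factor of the term is the sum of one increment before $t$ and one after $t'$. By \eqref{bdg}, each has conditional absolute mean at most $K|J^*|^{1/r_1}$, given the past at its left end point. Successive conditioning gives the bound $K|J^*|^{1/r_1}(ve^{-\ell_J}+|J|\Lambda v)$. Now $|J^*|^{1/r_1}e^{-\ell_J}$ is at most $|J|=|J|\Lambda u_1$ if $r_1=1$, and at most $|J|u_1$ if $r_1>1$. We conclude with \eqref{scales}.

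\medskip\noindent
$\bullet$ \emph{The term $M^{(1)}\Psi$.} It vanishes if $r_1=1$. Otherwise $e^{-\ell_J}\le|J|$, and the Cauchy-Schwarz inequality gives
\[
\E[|M^{(1)}|\bar C]\le K|J|\sqrt\Lambda\,u_1u_2,\qquad\E|M^{(1)}M^{(2)}|\le|J|\Lambda u_1u_2 .
\]
Lemma \ref{lemprod} gives $\E[|M^{(1)}|V^{(2)}]\le K|J|\Lambda u_1u_2$. Now use \eqref{psi} and \eqref{scales}.

\medskip\noindent
$\bullet$ \emph{The term $N^{(1)}(\Psi-N^{(2)})$.} Its absolute value is at most $V^{(1)}(v+|C|+|M^{(2)}|)$. Apply Lemma \ref{lemprod} with $z=v$.

\medskip\noindent
$\bullet$ \emph{The term $N^{(1)}N^{(2)}-[N^{(1)},N^{(2)}]$.} Its absolute value is at most $\int_JV^{(1)}_{s-}dV^{(2)}_s+\int_JV^{(2)}_{s-}dV^{(1)}_s$. The expectation of this is at most $K|J|^2\Lambda^2u_1u_2$, and $\Lambda|J|\le1$.

\medskip\noindent
$\bullet$ \emph{The term $[N^{(1)},N^{(2)}]-\Delta_J[\Xa,\Xb]$.} As $\Xa$ has no continuous martingale part, its absolute value is at most
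\[
[M^{(1)},M^{(1)}]^{1/2}[M^{(2)},M^{(2)}]^{1/2}+u_1V^{(2)}+u_2V^{(1)} .
\]
Each summand has expectation at most $K|J|\Lambda u_1u_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1} (ii)]
Proposition \ref{propHY} covers all cases with $\widehat Q=\HY$. So let $a=(0,1)$ and $v_{m,n}^\alpha<m^{-1/2}$. Since $\sum_J|J|=1$, Proposition \ref{propcell} and Jensen's inequality give
\[
\E|\TR-Q|\le K\Big(\Big(\E\sum_J|J||J^*|\Big)^{1/r_2}+\Big(\E\sum_J|J|^2\ell_J\Big)^{1/2}\Big)^\alpha .
\]
The first sum is bounded in \eqref{area}. For the second we use $\log(ez)\le\log c+z/c$, valid for $z,c>0$. If $r_1=1$, the choice $c=n/m$ gives $\E\sum_J|J|^2\ell_J\le K\log(en/m)/n$. If $r_1>1$, the choice $c=n$ gives the bound $K\log(en)/n$. In this case $\alpha<1$, and $v_{m,n}^\alpha<m^{-1/2}$ implies $m<n^\alpha$. Thus $\log(en)\le\log(en/m)/(1-\alpha)$. In both cases $\E|\TR-Q|\le Kv_{m,n}^\alpha$.
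\end{proof}

\section{Proof of Theorem \ref{theo1} (i)}\label{appC}

We say that $\eta$ is \emph{hidden} in $\cS(a,r)$ if there are processes $X,X'$ as in Lemma \ref{lemtwo} with an absolute constant $K_0$. It suffices to find a hidden $\eta\ge R_{m,n}/K$. We use that the total variation distance is at most $(\mathrm{KL}/2)^{1/2}$ and at most $\frac12(\chi^2)^{1/2}$, and that it can only grow when more is observed.

Two of the constructions need the following subdivision, for an integer $k\ge n/m$. Let $w=1/(18m)$ and cut $(0,1]$ into $3m$ intervals of length $6w$. Fewer than $m$ of them contain an observation time of $\Xa$ in their interior. Fewer than $m$ contain more than $k$ observation times of $\Xb$ in their interior. Select $m$ of the others and call them \emph{blocks}. Cut the middle third of each block into $2k$ intervals of length $w/k$. At least $k$ of these have no observation time in their interior. Select $k$ of them, call them \emph{slots}, and denote their union by $B$. Thus $|B|=w$ in each block.

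\subsection{Alternatives with a single co-jump}

\begin{prop}\label{propone}
The following values are hidden in $\cS(a,r)$:
\begin{itemize}
\item[(a)] $\eta=(8m)^{-1/2}$, if $a_1=1$;
\item[(b)] $\eta=(8m)^{-1/r_l}$, for $l=1,2$ and every $a$;
\item[(c)] $\eta=\big((w/k)\log(1+k/16)\big)^{1/2}$ with $k=\lceil n/m\rceil$, if $a_2=1$.
\end{itemize}
\end{prop}

\begin{proof}
Let $N_t=1_{\{S\le t\}}$, where $S=\infty$ with probability $1/2$. Otherwise $S$ is uniform on $[0,1]$ in (a) and (b), and uniform on the union of all slots in (c). The intensity of $N$ is at most $18$. In each case one component of $X$ is $N$, the other is independent of $N$, and $X'$ arises by adding $\eta N$ to the other one. So $Q(X)=0$ and $Q(X')=\eta N_1$.

(a) Take $X=(W,N)$ with a Brownian motion $W$, and reveal $S$. The Kullback-Leibler divergence is
\[
\sum_I\frac{|I|}2\cdot\frac{\eta^2}{2|I|}=\frac1{32}.
\]

(b) Let component $l$ of $X$ be $\eta(\Pi_t-8mt)$, where $\Pi$ is a Poisson process of rate $8m$, and reveal the whole path of the second component. The data show whether $S$ is finite and which $I\in\cI$ contains it. Under $X'$, component $l$ has one extra jump in $I$. If $l=1$, only the number of its jumps in $I$ is seen. If $l=2$, their positions are seen as well, and the extra jump is uniform on $I$. In both cases the likelihood ratio is this number divided by $8m|I|$. Hence
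\[
\chi^2=\sum_I\frac{|I|}2\cdot\frac1{8m|I|}=\frac1{16}.
\]

(c) Take $X=(N,W)$. Reveal the block containing $S$, and the second component at all times outside the interiors of the slots. Put $\theta^2=\eta^2k/w$. For finite $S$ the likelihood ratio is $k^{-1}\sum_{j\le k}\exp(\theta\xi_j-\theta^2/2)$, where the $\xi_j$ are the standardized increments over the slots of that block. Thus $\chi^2\le(e^{\theta^2}-1)/k=1/16$.
\end{proof}

Parts (a) and (b) prove Theorem \ref{theo1} (i) for $a\ne(0,1)$. For $a=(0,1)$ and $r_1=1$ we have $\alpha=1$, and the claim follows from (b) and (c). Part (b) also covers all $m$ below any absolute constant, since $R_{m,n}\le1$.

\subsection{Co-jumps against delayed reactions}

\begin{prop}\label{propmany}
There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$. Let
\[
k=\lceil n/m\rceil\vee\lceil8\log m\rceil,\qquad v=m^{-1/r_2}\vee\Big(\frac{\log k}{12mk}\Big)^{1/2}.
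\]
Then $\eta=(v^\alpha\wedge m^{-1/2})/500$ is hidden in $\cS((0,1),r)$.
\end{prop}

This settles the remaining case $a=(0,1)$, $r_1>1$. Indeed, if $k=\lceil n/m\rceil$, then $v\ge v_{m,n}/K$. Otherwise $v\ge(m\log m)^{-1/2}/K$, and $\alpha<1$ gives $v^\alpha\ge m^{-1/2}/K$. In both cases $\eta\ge R_{m,n}/K$.

\begin{proof}[Proof of Proposition \ref{propmany}]
We take $m_0$ so large that $k\ge16$. Note that $m^{-1/r_2}\le v\le m^{-1/2}$, and set
\[
\Lambda=v^{-r_2}\in[\sqrt m,m],\qquad p=\frac\Lambda m,\qquad y=\frac v5,\qquad x=\frac{v^\alpha\wedge m^{-1/2}}{\Lambda v}.
\]
Since $v^\alpha=\Lambda^{1-1/r_1}v$, these numbers satisfy
\begin{align}\label{param}
y\le\sqrt w,\qquad\Lambda x^{r_1}\le1,\qquad\Lambda y^{r_2}\le1,\qquad\Lambda xy\sqrt m\le1,\qquad\eta=\Lambda xy/100 .
\end{align}

\medskip\noindent
$\bullet$ \emph{Two processes with the same observations.} Let $W$ be a Brownian motion. Attach the following variables to each block, independently of each other, of $W$ and across blocks:
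\begin{itemize}
\item[--] a sign $\eps\in\{-1,0,1\}$ with $\PP(\eps=1)=\PP(\eps=-1)=p/2$;
\item[--] a fair coin $D\in\{0,1\}$;
\item[--] times $T^-$ and $T^+$, uniform on the first and on the last third of the block;
\item[--] the first point $S$ of a Poisson process of rate $1/w$ on $B$, with $S=\infty$ if there is none.
\end{itemize}
We suppress the index of the block. Put
\[
Z_t=\int_0^t1_B\,dW-\eps y\,\frac{|B\cap[0,t]|}w .
\]
Let $\tau$ be the first right end point of a slot of this block at which $|Z|\ge\sqrt w$, with $\tau=\sup B$ if there is none. Let $A_t=|B\cap[0,t\wedge\tau]|/w\in[0,1]$. Finally let $T=S$ if $S\le\tau$, and $T=T^+$ otherwise. With sums taken over the blocks, define
\begin{align*}
\Xb_t=X'^{(2)}_t&=W_t+\sum\eps y\big(1_{\{S\le t\wedge\tau\}}-A_{t\wedge S}\big),\\
\Xa_t&=\sum\eps Dx\,1_{\{T^-\le t\}},\qquad X'^{(1)}_t=\sum\eps Dx\,1_{\{T\le t\}} .
\end{align*}
The first components differ only inside the blocks, where they are not observed. So $X$ and $X'$ produce the same data.

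\medskip\noindent
$\bullet$ \emph{The covariations.} The components of $X$ never jump together, so $Q(X)=0$. On the other hand $Q(X')=xy\,N$, where $N$ is the number of blocks with $\eps\ne0$, $D=1$ and $S\le\tau$. By Doob's inequality, with probability at least $3/4$ we have $|\int_0^t1_B\,dW|<\sqrt w/2$ as long as $|B\cap[0,t]|\le w/16$. On this event $A_1\ge1/16$. Therefore
\[
\PP(S\le\tau\,|\,\eps\neq0)\ge\tfrac34(1-e^{-1/16})>\tfrac1{25}.
\]
Thus $N$ is a sum of independent indicators with $\E N\ge\Lambda/50\ge\sqrt m/50$. By Chebyshev's inequality, $\PP(Q(X')\ge\eta)\ge3/4$ if $m_0$ is large.

\medskip\noindent
$\bullet$ \emph{The characteristics of $X'$.} Let $(\f'_t)$ be the natural filtration of $X'$. Let $(\mathcal H_t)$ be the larger filtration generated by $X'$ and $W$, with all signs known at time zero. The process $X'^{(2)}$ is an $(\mathcal H_t)$-martingale. It is therefore an $(\f'_t)$-martingale as well, and the continuous part of its quadratic variation is $t$.

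Fix a block and let $\Omega_t$ be the event that $X'$ has not jumped in it before time $t$. On $\Omega_t$ we have $Z_{s\wedge\tau}=\int_0^{s\wedge\tau}1_B\,dX'^{(2)}$ for $s<t$. So on this event $t\wedge\tau$, $A_t$ and $Z_{t\wedge\tau}$ are functionals of the past of $X'^{(2)}$ which do not involve $\eps$.

In $(\mathcal H_t)$, jumps in this block have positive intensity only on $\Omega_t\cap\{\eps\ne0\}$. There the jumps $\eps(x,y)$ and $\eps(0,y)$ each have intensity $1_{\{t\in B,\,t\le\tau\}}/(2w)$. The jump $\eps(x,0)$ has a deterministic intensity, which is at most $1/(2w)$ on the last third of the block and zero elsewhere. Intensities in a smaller filtration are obtained by conditioning \citep[Chapter II]{bremaud1981}. Hence the $(\f'_t)$-intensities of the jumps with sign $\pm$ are the same expressions multiplied by $1_{\Omega_t}\pi_t^\pm$, where $\pi_t^\pm=\PP(\eps=\pm1\,|\,\f'_t)$.

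We compute $\pi^\pm_t$ on $\Omega_t$. Given $\eps=0$, there is no jump and $X'^{(2)}$ moves like $W$ in the block. Given $\eps=\pm1$ and $W$, the event $\Omega_t$ has probability
\[
g_t=e^{-A_t}\,\PP(D=0\text{ or }T^+\ge t)\in[1/(2e),1],
\]
and on this event $X'^{(2)}$ moves like $W$ with the additional drift $\mp(y/w)1_B$ up to $\tau$. Girsanov's theorem and Bayes' formula give
\[
\pi_t^\pm=\frac{\frac p2\,g_t\mathcal L_t^\pm}{1-p+\frac p2\,g_t(\mathcal L_t^++\mathcal L_t^-)},\qquad\mathcal L_t^\pm=\exp\Big(\mp\frac yw\,Z_{t\wedge\tau}-\frac{y^2}{2w}A_t\Big).
\]
Let $\zeta$ be the first time at which $|Z_{t\wedge\tau}|\ge3\sqrt w$ in a block in which $X'$ has not yet jumped. It is an $(\f'_t)$-stopping time. On $\Omega_t\cap\{t\le\zeta\}$ we have $\mathcal L_t^\pm\in[e^{-4},e^3]$ and $|\mathcal L_t^+-\mathcal L_t^-|\le Ky/\sqrt w$, because $y\le\sqrt w$. Consequently
\[
\pi_t^++\pi_t^-\le Kp,\qquad|\pi_t^+-\pi_t^-|\le Kp\,y\sqrt m .
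\]
Up to $\zeta$, the total jump intensity of $X'$ is thus at most $Kp/w\le K\Lambda$. The drift of $X'^{(1)}$ is at most $x|\pi_t^+-\pi_t^-|/(2w)\le K\Lambda xy\sqrt m$ in absolute value. All constants here are absolute. By \eqref{param}, the stopped process $X'_{\cdot\wedge\zeta}$ satisfies the bounds required in Lemma \ref{lemtwo}.

At the left end point of any slot before $\tau$ we have $|Z|<\sqrt w$, and the drift of $Z$ over a slot is at most $\sqrt w$. So $\zeta\le1$ forces $W$ to move by at least $\sqrt w$ from its initial value within one of the $mk$ slots. Since $k\ge8\log m$,
\[
\PP(\zeta\le1)\le2mk\,e^{-k/2}\le3/m\le1/8
\]
for $m_0\ge24$. Hence $\PP(Q(X'_{\cdot\wedge\zeta})\ge\eta)\ge1/2$, and the observations of $X'_{\cdot\wedge\zeta}$ and $X$ are at total variation distance at most $1/8$.

\medskip\noindent
$\bullet$ \emph{The characteristics of $X$ when $v=m^{-1/r_2}$.} We use the filtration generated by $X$ and $W$, to which each sign is added at the end of the first third of its block. The jumps of $\Xa$ are then symmetric, with total intensity at most $p/(2w)=9\Lambda$. The process $\Xb$ is a martingale with unit volatility and jump intensity at most $1/w=18m$. Both drifts vanish, and $\Lambda x^{r_1}\le1$ and $my^{r_2}\le1$. So Lemma \ref{lemtwo} applies to $X$ and $X'_{\cdot\wedge\zeta}$.

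\medskip\noindent
$\bullet$ \emph{A continuous substitute for $\Xb$ when $v^2=\log k/(12mk)$.} Now the jumps of $\Xb$ may be too active, and we remove them without changing the law of the data. Call a slot \emph{live} if $\eps\ne0$ and neither $S$ nor $\tau$ has occurred by its left end point. Outside the live slots, $\Xb$ moves like $W$. Given the past, its increment over a live slot has the law of
\[
\eps\sqrt{w/k}\,\big(\xi+\theta(1_{\{E\le1/k\}}-E\wedge k^{-1})\big),\qquad\theta=y\sqrt{k/w}.
\]
Here $\xi$ is standard normal, $E$ is an independent standard exponential variable, and the flag $1_{\{E\le1/k\}}$ indicates whether $S$ falls into the slot. Whether the next slot is live is determined by $\eps$ and by the previous slot increments and flags.

The variable $U=\theta(1_{\{E\le1/k\}}-E\wedge k^{-1}+k^{-1})$ lies in $[0,2\theta]$. Since $\theta^2\le(\log k)/12$ and $k\ge16$,
\[
\PP(U\ne0)\le\frac1k\le\frac1{4\sqrt k}\le\frac14e^{-6\theta^2}.
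\]
By Lemma \ref{lemlip} with $\vartheta=2\theta$, and after a shift by $\theta/k$, the increment has the law of $\eps\sqrt{w/k}\,f(\xi)$ with $0<f'\le2$ and $\E f(\xi)=0$.

We now use the construction of \citet{bass1983}; see \citet{as2011} for its use with Lipschitz functions. Define $\widetilde X^{(2)}$ slot by slot. It moves like $W$ outside the live slots. On a live slot $(t_0,t_1]$, let $\widetilde X^{(2)}_t-\widetilde X^{(2)}_{t_0}$ be the conditional expectation, given the past at time $t$, of
\[
\eps\sqrt{w/k}\;f\big(\eps\sqrt{k/w}\,(W_{t_1}-W_{t_0})\big).
\]
This is a stochastic integral with respect to $W$. Its integrand is a conditional expectation of $f'$ and therefore lies in $[0,2]$. At time $t_1$, draw the flag from its conditional law given the increment, using independent randomness, and add it to the filtration. Whether the next slot is live is decided by the same rule as before.

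By induction over the slots, $\widetilde X^{(2)}$ and $\Xb$ have the same law outside the interiors of the slots, jointly with $\Xa$. So $\widetilde X=(\Xa,\widetilde X^{(2)})$ yields the same law of the data as $X$. Its second component is a continuous martingale with volatility at most $2$, and $Q(\widetilde X)=0$. Lemma \ref{lemtwo} applies to $\widetilde X$ and $X'_{\cdot\wedge\zeta}$.
\end{proof}

\section{Proof of Theorem \ref{theo2}}\label{appD}

\begin{proof}[Proof of part (i)]
All statistics are computed from $X^{h_m}$. For $s\in I$ write $\widehat\beta_s=\widehat\beta_I$ and $[s]=\inf I$. Realized covariances over a shrinking window to the left of a fixed time, with a growing number of increments and divided by the window length, converge in probability to the spot covariances. This holds also in the presence of jumps \citep[Theorem 9.3.2]{jp2012}. By the Cauchy-Schwarz inequality, passing from $X$ to $X^{h_m}$ changes $\widehat\beta_s$ by $O_p(m^{-1/2})$. Bounded convergence then gives
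\begin{align}\label{betahat}
\E\int_0^1(\widehat\beta_s-\beta_s)^2\,ds\to0 .
\end{align}
Set $g=\beta-\widehat\beta+h_mm^{-1/2}\varsigma^2$ and $U=\int g\,d\Xb$, so that $e_I=\Delta_I(Y+U)$. For a semimartingale $Z$ let
\[
\cE(Z)=\sum_I\Delta_IZ\,\Delta_I\Xb-[Z,\Xb]_1 .
\]
With $\bar\chi_u(x)=x-\chi_u(x)$, the estimation error equals
\begin{align}\label{dec}
\cE(Y)+\cE(U)+\sum_I\widehat\beta_I\Big(\sum_{J\subset I}(\Delta_J\Xb)^2-\Delta_I[\Xb,\Xb]\Big)-\sum_I\bar\chi_u(e_I)\big(\Delta_I\Xb-\Delta_{J(I)}\Xb\big).
\end{align}
The third term is $O_p(n^{-1/2})$, by integration by parts and \eqref{bdg}.

\medskip\noindent
$\bullet$ \emph{The second term is $o_p(m^{-1/2})$.} We have $\cE(U)=\int_0^1H_s\,d\Xb_s$ with
\[
H_s=U_{s-}-U_{[s]}+g_s\big(\Xb_{s-}-\Xb_{[s]}\big).
\]
By Lenglart's inequality for the martingale part and the Cauchy-Schwarz inequality for the drift, it suffices to show $m\int H_s^2\,ds\to0$ in probability. First, \eqref{bdg} and \eqref{betahat} give $m\,\E\int(U_s-U_{[s]})^2ds\le K\E\int g_s^2\,ds\to0$. Next, $\bar g_s=\beta_{[s]}-\widehat\beta_s$ is $\f_{[s]}$-measurable, so that
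\[
m\,\E\int\bar g_s^2\big(\Xb_s-\Xb_{[s]}\big)^2ds\le K\,\E\int\bar g_s^2\,ds\to0 .
\]
Finally, $\sup_s|g_s-\bar g_s|\to0$ almost surely, while $m\int(\Xb_s-\Xb_{[s]})^2ds$ is bounded in $L^1$.

\medskip\noindent
$\bullet$ \emph{The last sum in \eqref{dec} equals $\cE(N)+o_p(m^{-1/2})$, where $N_t=\sum_{s\le t}\bar\chi_u(\Delta Y_s)$.} Choose $q$ with $(1+1/\sigma_*)/q\le u/2$. Let $S_1,S_2,\ldots$ be the finitely many times in $(0,1]$ of atoms of $\mu$ with $\gamma(z)>1/q$, and let $I_j\in\cI$ contain $S_j$. All other jumps of $Y$ have absolute size at most $u/2$. Moreover, $\sup_t|U_t|\to0$ in probability, by \eqref{betahat} and Doob's inequality. So with probability tending to one the $I_j$ are distinct and $\bar\chi_u(e_I)=0$ for all other $I$. Also $\bar\chi_u(e_{I_j})\to\bar\chi_u(\Delta Y_{S_j})$ in probability.

Let $\bar X$ be $\Xb$ with its jumps at the times $S_j$ removed. We claim that
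\begin{align}\label{local}
\Delta_{I_j}\bar X=O_p(m^{-1/2}),\qquad\max_{J\subset I_j}|\Delta_J\bar X|=o_p(m^{-1/2}).
\end{align}
Take $q'>q$ and add the restriction of $\mu$ to $\{\gamma>1/q'\}$ to $\f_0$. Then $I_j$ is known at time zero, while $W$ and the rest of $\mu$ remain a Brownian motion and a Poisson measure. With probability tending to one, $I_j$ contains no further atom of this restriction. In that case $\bar X$ consists on $I_j$ of three parts:
\begin{itemize}
\item[--] a drift whose variation is $O(1/m)$ for fixed $q'$;
\item[--] a Brownian integral, whose increment over $I_j$ is $O_p(m^{-1/2})$ and whose increments over the $J\subset I_j$ have fourth moments adding up to at most $K/(mn)=o(m^{-2})$;
\item[--] a martingale of small jumps, whose supremum has second moment at most $4m^{-1}\int_{\{\gamma\le1/q'\}}\gamma^2d\lambda$.
\end{itemize}
Letting first $m\to\infty$ and then $q'\to\infty$ proves \eqref{local}.

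It follows that $\Delta_{J(I_j)}\Xb=\Delta\Xb_{S_j}+o_p(m^{-1/2})$. This is immediate if $\Delta\Xb_{S_j}=0$. Otherwise $J(I_j)$ contains $S_j$ with probability tending to one. The last sum in \eqref{dec} is therefore
\[
\sum_j\bar\chi_u(\Delta Y_{S_j})\,\Delta_{I_j}\bar X+o_p(m^{-1/2})=\cE(N)+o_p(m^{-1/2}).
\]

\medskip\noindent
$\bullet$ \emph{Conclusion.} The estimation error is $\cE(Y-N)+o_p(m^{-1/2})$. The pair $(Y-N,\Xb)$ has volatilities $\varsigma$ and $\sigma^{(2)}$, correlation zero, and jump coefficient $(\chi_u(\delta^{(1)}-\beta\delta^{(2)}),\delta^{(2)})$. The drift of its first component is $b^{(1)}-\beta b^{(2)}-\int\bar\chi_u(\delta^{(1)}-\beta\delta^{(2)})\,d\lambda$, which is continuous by dominated convergence. So the pair satisfies Assumption \ref{coeff} (ii). For this pair, \eqref{varHY} equals $\Gamma+\Gamma_u$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We reveal the triple $(\Xa-Y^c,\Xb,\varsigma)$. Given this triple, the observed increments of the first component of $X^h$ are independent and normal. Their means and variances are
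\[
\Delta_I(\Xa-Y^c)+\frac h{\sqrt m}\int_I\varsigma_s^2\,d\Xb_s\qquad\text{and}\qquad\int_I\varsigma_s^2\,ds .
\]
This is a Gaussian shift model for $h$. Since $\varsigma$ is continuous and positive, its information satisfies
\[
\Gamma^{(m)}=\sum_I\frac{\big(\int_I\varsigma_s^2\,d\Xb_s\big)^2}{m\int_I\varsigma_s^2\,ds}\stackrel{\PP}{\longrightarrow}\Gamma .
\]
As $[Y^c,\Xb]=0$, we have $Q(X^h)=[\Xa-Y^c,\Xb]_1+hm^{-1/2}\Gamma$, and only $h$ is unknown here.

Give $h$ an independent $N(0,\kappa^2)$ prior. The posterior law of $\sqrt m\,Q(X^h)$ is normal with variance $\Gamma^2/(\Gamma^{(m)}+\kappa^{-2})$. Among all intervals of length $2z$, the centred one has the largest posterior probability. Hence
\[
\sup_{|h|\le H}\PP\big(\sqrt m\,|\widehat Q_m(X^h)-Q(X^h)|>z\big)\ge\PP\Big(\frac{\Gamma\,|\xi|}{(\Gamma^{(m)}+\kappa^{-2})^{1/2}}>z\Big)-\PP(\kappa|\xi|>H).
\]
Let $m\to\infty$, then $H\to\infty$, and finally $\kappa\to\infty$.
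\end{proof}

\end{document}
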